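\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Passivation at the Unconstrained LQR Cost\\ by Smooth Static State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear state-feedback gain that must make a linear system passive at an external port can have a linear quadratic regulator (LQR) cost far above the Riccati optimum. Existing methods reduce this gap by local optimization over a nonconvex set of gains. This paper shows that, under conditions on the dimensions alone, the gap disappears once the static feedback may be nonlinear. Consider a controllable system with $n$ states, $m$ independent inputs, and $p$ ports that some gain renders strictly passive, and let $r$ be the rank of the symmetric part of its feedthrough matrix. If $m\ge p-r+2$ and $n\ge p+4$, then smooth static feedback achieves strict passivity with an expected cost arbitrarily close to the unconstrained optimum. Zero feedthrough is included. The proof constructs a nonquadratic storage function that decreases along finitely many nearly optimal trajectories and averages open-loop controls into one feedback law. For positive definite symmetric feedthrough, we give a linear matrix inequality condition under which the bound holds for every initial state. Examples show that the best linear controller can be worse by an unbounded factor and that, in every state dimension, the result can fail with one input fewer.
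\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{subsystem} that is passive at its port never delivers more energy than it has stored or received \cite{Willems}. This property survives interconnection, and it is therefore used as a design rule for components whose environment is unknown. It says little about the transients of the component. Gie{\ss}ler, Jan\'e-Soneira, and Hohmann \cite{GJH} thus asked for the state feedback with the least linear quadratic regulator (LQR) cost among those that make an external port passive.

Over linear gains, this is a nonconvex problem. It is treated by a polytopic inner approximation in \cite{GJH} and by a gradient flow on a convex lifted set in \cite{GH}. In the examples of \cite{GH}, the best passivating gain costs up to $195\,\%$ more than the LQR gain, and nonglobal local minimizers occur. Since the plant is linear and both the cost and the supply rate are quadratic, it is natural to regard this increase as the price of passivity.

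This paper shows that, for a large class of plants, it is the price of linearity. With two inputs more than there are port directions without dissipative feedthrough, and four states more than there are ports, the infimum of the cost over smooth strictly passivating static feedback laws is the unconstrained LQR value. The reason is that the cost concerns the isolated system. Its trajectories can be gathered into finitely many thin tubes with little control effort, and a nonquadratic storage function can be shaped along these tubes so that it decreases under the LQR control.

\subsection{Literature Review}

\subsubsection*{Passivation With a Performance Criterion}
Feedback passivation is characterized in \cite{BIW} for the control port and in \cite{Sun} for an external port. The problem studied here is that of \cite{GJH,GH} without the restriction to linear gains. In \cite{Scruggs}, the $\mathcal H_2$ norm is minimized when the controller itself must be passive.

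\subsubsection*{Multiobjective Control}
Recent work on mixed $\mathcal H_2/\mathcal H_\infty$ control treats linear static gains \cite{Pai} and linear causal controllers \cite{Malik}. The closest result on the absence of a trade-off is due to Rotea and Khargonekar \cite{Rotea}. They determine when an $\mathcal H_2$-optimal linear dynamic state feedback also meets an $\mathcal H_\infty$ bound, and the objectives decouple if their exogenous inputs enter through independent subspaces. This independence fails for the LQR cost, which excites all states, and Section~\ref{sec:gap} shows that linear dynamics do not remove the gap. Other schemes reconcile nominal performance with robustness by means of an observer residual \cite{ZhouRen} or an energy observer \cite{Hannaford}. The feedback laws below have no memory and do not measure the port.

\subsubsection*{From Trajectories to Feedback}
Nearly optimal feedback laws are constructed by patching in \cite{Ancona} and by smoothing the value function in \cite{Kunisch}. Lemma~\ref{lem:average} adapts the known device of averaging controls with respect to an occupation density, see \cite{Gyongy,Rantzer,Lasserre}. Lemma~\ref{lem:radial} uses a damping term in the manner of \cite{Sontag}. The proof of Theorem~\ref{thm:uniform} borrows the corrugations of convex integration \cite{Gromov} and, from integral sliding modes \cite{Utkin}, the use of surfaces that are invariant under the nominal motion.

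\subsection{Contributions}

\begin{enumerate}
\item The optimal value of the passivity-constrained LQR problem over static feedback laws, for every admissible feedthrough matrix and every controllable plant with sufficiently many inputs and states (Theorem~\ref{thm:main}).
\item A sufficient condition and a necessary condition for near-optimality from every initial state (Theorem~\ref{thm:uniform} and Proposition~\ref{prop:rigid}).
\item An unbounded separation from all linear controllers, and counterexamples that delimit the hypotheses (Section~\ref{sec:examples}).
\end{enumerate}

\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $|v|_G^2=v^\top Gv$. The range of a matrix $B$ is $\ran B$, and $e_i$ is the $i$-th unit vector. Smooth means $C^\infty$, and null sets refer to the Lebesgue measure. The letter $c$ denotes a positive constant that may change from line to line, whereas numbered constants are fixed.

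\section{Preliminaries}

\subsection{Passivity}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=Ax+B_uu+B_dd,\qquad y=Cx+Dd,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $d,y\in\R^p$, and $D+D^\top\succeq0$. A locally Lipschitz feedback $u=k(x)$ with $k(0)=0$ is \emph{strictly passivating} if
\begin{equation}\label{eq:diss}
\nabla S(x)^\top(Ax+B_uk(x)+B_dd)\le d^\top y-\psi(x)
\end{equation}
for all $x$ and $d$. Here the storage function $S$ is $C^1$, positive definite, and radially unbounded, and $\psi$ is continuous and positive definite. The set of these feedback laws is $\mathcal F^+$. Following \cite{GH}, $\mathcal P^+$ is the set of gains $K$ for which $k(x)=-Kx$ satisfies \eqref{eq:diss} with $S=\frac12x^\top Px$ and a quadratic $\psi$, and $P\succ0$ is a \emph{certificate} of $K$.

Let $r=\operatorname{rank}(D+D^\top)$. Let $U$ and $V$ have orthonormal columns spanning the range and the kernel of $D+D^\top$, and put $\Lambda=U^\top(D+D^\top)U$. We call the $p-r$ columns of $V$ the \emph{lossless directions}. Define
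\[
\Ham(x,\xi,u)=\sup_d\,\bigl[\xi^\top(Ax+B_uu+B_dd)-d^\top(Cx+Dd)\bigr].
\]
The supremum is finite exactly when $V^\top(B_d^\top\xi-Cx)=0$, and then
\begin{equation}\label{eq:H}
\Ham=\xi^\top(Ax+B_uu)+\tfrac12|U^\top(B_d^\top\xi-Cx)|^2_{\Lambda^{-1}}.
\end{equation}
Hence \eqref{eq:diss} reads $\Ham(x,\nabla S,k)\le-\psi$, which is an affine condition on $k(x)$. For $d=0$, we have $\dot S\le\Ham(x,\nabla S,u)$.

\subsection{LQR Cost}

Let $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q\succeq0$ and $R\succ0$. The cost of the isolated closed loop ($d=0$) and its mean are
\[
J_k(x_0)=\int_0^\infty\ell(x,k(x))\dd t,\qquad f(k)=\E J_k(x_0),
\]
where $x_0$ is standard normal. For $k(x)=-Kx$, $f(k)=\sum_iJ_k(e_i)$ is the cost $f_K$ of \cite{GJH,GH}. For nonlinear laws we use the mean because this sum would test only $n$ trajectories.

Suppose that $(A,B_u)$ is stabilizable and $(Q^{1/2},A)$ is detectable. Let $X$ be the stabilizing solution of the algebraic Riccati equation, $K^*=R^{-1}B_u^\top X$, and $A_*=A-B_uK^*$. Every $k\in\mathcal F^+$ drives the state to zero, so completing the square gives
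\begin{equation}\label{eq:excess}
J_k(x_0)=x_0^\top Xx_0+\int_0^\infty|k(x)+K^*x|_R^2\dd t .
\end{equation}
Thus $f(k)\ge f_{K^*}=\tr X$, with equality only for $k(x)=-K^*x$.

\section{Problem Formulation}

\begin{assumption}\label{ass}
$(A,B_u)$ is stabilizable and $(Q^{1/2},A)$ is detectable. Moreover, $\operatorname{rank}B_u=m$ and $\mathcal P^+\neq\emptyset$.
\end{assumption}

This is the standing assumption of \cite{GH}, where $\mathcal P^+\ne\emptyset$ is expressed by a linear matrix inequality (LMI) and an affine equality. We want to determine
\begin{equation}\label{eq:problem}
f^\star=\inf_{k\in\mathcal F^+}f(k).
\end{equation}
By \eqref{eq:excess}, $f_{K^*}\le f^\star\le\inf_{K\in\mathcal P^+}f_K$. The methods of \cite{GJH,GH} aim at the upper bound.

\section{Nonquadratic Storage Functions}

\subsection{From Open-Loop Controls to Feedback}

We call smooth functions $(S,k_0)$ a \emph{regular pair} if, for some $c$ and all $x$, $c^{-1}|x|^2\le S(x)\le c|x|^2$ and
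\begin{equation}\label{eq:regular}
\Ham(x,\nabla S(x),k_0(x))\le-c^{-1}(|x|^2+|k_0(x)|^2).
\end{equation}
Then $k_0\in\mathcal F^+$, the isolated closed loop is globally exponentially stable, and $J_{k_0}$ is continuous and bounded by a multiple of $S$.

A solution of $\dot x=Ax+B_uu$ on $[0,T]$ with piecewise continuous $u$ is an \emph{admissible arc} if $\sup_t\Ham(x,\nabla S(x),u)<0$. Let
\begin{equation}\label{eq:Omega}
\Omega(x_0)=\inf\Bigl\{\int_0^T\ell(x,u)\dd t+J_{k_0}(x(T))\Bigr\},
\end{equation}
where the infimum runs over the admissible arcs from $x_0$ and the empty arc, whose value is $J_{k_0}(x_0)$. Arcs from different initial states may cross. The next lemma shows that one smooth feedback nevertheless achieves their mean cost.

\begin{lemma}\label{lem:average}
Let $(S,k_0)$ be a regular pair and $\varepsilon>0$. There is a regular pair $(S,k)$ with $f(k)\le\E\Omega+\varepsilon$ such that $k=k_0$ outside a compact subset of $\R^n\setminus\{0\}$.
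\end{lemma}

\begin{proof}
Let $\mu$ be the density of $x_0$. A fixed control is admissible on an open set of initial states, and its value in \eqref{eq:Omega} is continuous there. Apply the Lindel\"of property to the sets $\{\Omega<q\}$, $q\in\mathbb Q$. This gives controls $u_i$ on $[0,T_i]$, admissible on open sets $O_i$ with values $\Omega_i$, such that $\min\{J_{k_0},\Omega_1,\dots,\Omega_I\}$ decreases to $\Omega$ as $I\to\infty$. Here $\Omega_i=\infty$ outside $O_i$. By dominated convergence and inner regularity, there are finitely many smooth $\chi_i\ge0$ with compact supports in $O_i$ such that $\chi_0=1-\sum_{i\ge1}\chi_i>0$ and
\begin{equation}\label{eq:mix}
\int\Bigl(\chi_0J_{k_0}+\sum_{i\ge1}\chi_i\Omega_i\Bigr)\mu\dd x\le\E\Omega+\frac\varepsilon2 .
\end{equation}

For $i\ge1$, let $\varrho_{i,t}$ be the density obtained by transporting $\chi_i\mu$ with the control $u_i$ up to time $t\le T_i$. These densities are supported in a compact set $\mathcal X$, which excludes the origin because $\Ham(0,0,u)=0$. By compactness, there is $\alpha_0>0$ such that
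\begin{equation}\label{eq:margin}
\Ham(x,\nabla S(x),u)\le-\alpha_0(|x|^2+|u|^2)
\end{equation}
holds for $u=u_i(t)$ on the support of $\varrho_{i,t}$ and for $u=k_0(x)$ everywhere.

Choose $0<s_0<s_1$ with $s_0<S<s_1$ on $\mathcal X$. Let $\omega\colon\R^n\to[0,1]$ be smooth, equal to one on $\{S\le s_1\}$, and positive exactly on $\mathcal G=\{S<s_1+1\}$. Let $\varrho_{0,t}$ be the transport of $\omega\chi_0\mu+\sum_{i\ge1}\varrho_{i,T_i}$ under the feedback $k_0$. Choose $T_0>0$ such that $\varrho_{0,T_0}$ is supported in $\mathcal D=\{S\le s_0\}$. The function $\varrho=\sum_{i\ge0}\int_0^{T_i}\varrho_{i,t}\dd t$ is smooth, and it is positive on $\mathcal G$. Define
\[
k=k_0+\frac1\varrho\sum_{i\ge1}\int_0^{T_i}\varrho_{i,t}\,(u_i(t)-k_0)\dd t
\]
on $\mathcal G$ and $k=k_0$ elsewhere. Then $k$ is smooth and equals $k_0$ outside $\mathcal X$. Each $k(x)$ is an average of controls that satisfy the convex inequality \eqref{eq:margin}. Hence $(S,k)$ is regular, and $J_k\le c_0S$ with $c_0$ independent of $s_0$ and $s_1$.

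Let $F(x)=Ax+B_uk(x)$ have the flow $\Phi_t$. Integrating the continuity equations of the $\varrho_{i,t}$ over time and adding them gives
\[
\operatorname{div}(\varrho F)=\omega\mu-\varrho_{0,T_0}.
\]
The backward trajectory of any $x\notin\mathcal D$ stays outside $\mathcal D$. Integration along it and $\varrho\ge0$ yield
\[
\varrho(x)\ge\int_{t\ge0}(\omega\mu)(\Phi_{-t}x)\det \mathrm D\Phi_{-t}(x)\dd t ,
\]
where $t$ ranges over the backward interval of existence. The right-hand side is the occupation density of the trajectories with initial density $\omega\mu$. Their total cost before they enter $\mathcal D$ is therefore at most $\int\ell(x,k(x))\varrho\dd x$. By Jensen's inequality, this is at most the left-hand side of \eqref{eq:mix}. The remaining part of $f(k)$ is at most $c_0s_0+c_0\int_{S>s_1}S\mu\dd x$, which is below $\varepsilon/2$ for small $s_0$ and large $s_1$.
\end{proof}

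\subsection{Radially Monotone Storage Functions}\label{sec:radial}

Let Assumption~\ref{ass} hold and $m\ge p-r+2$. Fix $K_0\in\mathcal P^+$ and use state coordinates in which its certificate is $P=I_n$. The initial state remains a nondegenerate Gaussian vector. The space $\mathcal V=\ran(B_dV)$ has dimension at most $p-r$, so $\ran B_u\cap\mathcal V^\perp$ contains a plane $\mathcal A$. In orthonormal coordinates, write
\[
x=(a,b,z),
\]
where $a\in\R^2$ is the component in $\mathcal A$ and $z$ is the component in $\mathcal V$. A subscript $a$ selects the first component of any vector. There is a matrix $E$ with $B_uEa=(a,0,0)$.

Put $u=-K_0x+v$ and $A_0=A-B_uK_0$. For $\nu\perp\mathcal V$, define
\[
h(x,\nu,v)=\Ham(x,x+\nu,-K_0x+v).
\]
By \eqref{eq:H}, $h$ is a quadratic form, and $h(x,0,0)$ is negative definite. Young's inequality therefore gives $\alpha,c_1>0$ with
\begin{align}
h(x,\nu,v)&\le-\alpha|x|^2+c_1|\nu|^2\quad\text{if }|v|\le\alpha|x|,\label{eq:h1}\\
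h(x,0,v)&\le c_1(|x|^2+|v|^2).\label{eq:h2}
\end{align}
Formula \eqref{eq:H} also shows that, for $a'\in\R^2$,
\begin{align}
h(x,\nu,Ea')&=h(x,\nu,0)+(a+\nu_a)^\top a',\label{eq:h3}\\
h(x,\nu,v)&=h(x,0,v)+\nu^\top\dot x\quad\text{if }B_d^\top\nu=0,\label{eq:h4}
\end{align}
where $\dot x=A_0x+B_uv$.

\begin{lemma}\label{lem:radial}
Let $\sigma\ge0$ be smooth and independent of $z$, with $\sigma$ and $\nabla\sigma$ bounded. Suppose that $\sigma=0$ for $|a|\le\rho/2$, where $\rho>0$, and that $a^\top\nabla_a\sigma\ge0$. Put $g=a+\nabla_a\sigma$ and $\kappa=2c_1|\nabla\sigma|^2/|g|^2$, with $\kappa=0$ for $a=0$. Then
\[
S=\tfrac12|x|^2+\sigma,\qquad k_\sigma=-K_0x-\kappa Eg
\]
form a regular pair. If $\sigma$ depends on $a$ only, then $J_{k_\sigma}\le c_2S$ with $c_2$ independent of $\sigma$ and $\rho$.
\end{lemma}

\begin{proof}
Since $|g|^2\ge|a|^2+|\nabla_a\sigma|^2$, the function $\kappa$ is smooth and bounded, and $\kappa\le2c_1$ if $\sigma$ depends on $a$ only. By \eqref{eq:h1} and \eqref{eq:h3},
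\[
h(x,\nabla\sigma,-\kappa Eg)\le-\alpha|x|^2-\tfrac12\kappa|g|^2 .
\]
Moreover, $|k_\sigma|^2\le c(|x|^2+\kappa^2|g|^2)$. This gives \eqref{eq:regular} with a constant that depends on $\sigma$ only through an upper bound on $\kappa$. Integration along trajectories gives the cost bound.
\end{proof}

Lemma~\ref{lem:radial} restricts how $\sigma$ depends on $|a|$. It allows arbitrarily steep dependence on
\[
\beta(x)=(a/|a|,\,b),\qquad a\ne0 .
\]
The map $\beta$ is a submersion onto a cylinder $\mathcal M$ of dimension $n-1-\dim\mathcal V$. The kernel of its differential is spanned by $(a,0,0)$ and $\mathcal V$, and thus lies in
\[
\mathcal W=\mathcal A+\ran B_d .
\]

\subsection{Trajectories in General Position}

We can prescribe $\sigma$ along trajectories whose images in $\mathcal M$ do not meet. This can be arranged by a small perturbation.

\begin{lemma}\label{lem:generic}
In the setting of Section~\ref{sec:radial}, let $(A,B_u)$ be controllable and $n\ge p+4$. Let $(\bar x_j,\bar v_j)$ be finitely many smooth solutions of $\dot x=A_0x+B_uv$ on $[0,\infty)$, and let $\delta,\lambda>0$. There are smooth solutions $(x_j,v_j)$ such that
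\begin{enumerate}
\item[(i)] $|x_j(t)-\bar x_j(t)|+|v_j(t)-\bar v_j(t)|\le\delta e^{-\lambda t}$ for all $t\ge0$,
\item[(ii)] $x_j(t)_a\ne0$ and $\dot x_j(t)\notin\mathcal W$ for all $t\ge0$,
\item[(iii)] the map $(j,t)\mapsto\beta(x_j(t))$ is injective.
\end{enumerate}
\end{lemma}

\begin{proof}
By Heymann's lemma \cite{Heymann}, a linear feedback makes a controllable system controllable from a single input. The controller canonical form then provides an invertible matrix $T_x$ and a matrix $T_v$ such that
\[
x=T_x(\pi,\dots,\pi^{(n-1)}),\qquad v=T_v(\pi,\dots,\pi^{(n)})
\]
is a solution for every smooth scalar function $\pi$. Add to $(\bar x_j,\bar v_j)$ the solution with $\pi=e^{-(\lambda+1)t}q_j(t)$, where $q_j$ is a polynomial of degree at most $2n$. Small coefficients ensure (i).

By Hermite interpolation, each of $x_j(t)$, $\dot x_j(t)$, and $(x_i(s),x_j(t))$ with $(i,s)\ne(j,t)$ is a surjective affine function of the coefficients. The sets $\{a=0\}$ and $\mathcal W$ have codimension at least two, whereas (ii) involves one time variable. The manifold $\{(x,x')\mid\beta(x)=\beta(x')\}$ has codimension $\dim\mathcal M\ge3$, whereas (iii) involves two time variables. The coefficients that violate (ii) or (iii) thus lie in projections of manifolds whose dimension is less than the number of coefficients. They form a null set.
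\end{proof}

\section{Passivation at the LQR Cost}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $(A,B_u)$ be controllable, and let
\begin{equation}\label{eq:dim}
m\ge p-r+2,\qquad n\ge p+4 .
\end{equation}
Then $f^\star=f_{K^*}$. More precisely, let $K_0\in\mathcal P^+$ have the certificate $P$, and let $\varepsilon>0$. There are smooth functions $k$ and $S$ with the following properties.
\begin{enumerate}
\item[(i)] The feedback $k$ is strictly passivating with the storage function $S$ and a quadratic $\psi$, and the isolated closed loop is globally exponentially stable.
\item[(ii)] Near the origin, $k(x)=-K_0x$ and $S(x)=\frac12x^\top Px$. On $\R^n$, $S(x)-\frac12x^\top Px$ is bounded and nonnegative.
\item[(iii)] $f(k)\le f_{K^*}+\varepsilon$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. No relation between $K^*$ and $\mathcal P^+$ is assumed. For $D+D^\top\succ0$, two inputs suffice regardless of the number of ports. For one port without feedthrough, three inputs and five states suffice. By \eqref{eq:excess}, the free responses approach those of the LQR loop in mean square.

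The storage function is built as follows. Outside a thin neighborhood of $\{a=0\}$, the quadratic storage is raised by a constant. Narrow trenches are cut into this plateau along finitely many nearly optimal trajectories. Their floors descend fast enough to supply the dissipation that the LQR control lacks. From most initial states, a small control reaches the entrance of a trench in a short time. A disturbance may push the state against a trench wall, but every trench extends radially to $\{a=0\}$, so the controller can always dissipate energy by reducing $|a|$.

\begin{remark}
The proof uses the supply rate only through \eqref{eq:h1}--\eqref{eq:h4}, the affine dependence of $\Ham$ on $u$, and $\dot S\le\Ham$ for $d=0$. These facts also hold for the supply rate $\gamma^2|d|^2-|Cx|^2$, with $\mathcal V=\{0\}$. Hence, for controllable plants with $m\ge2$ and $n\ge p+4$, every $L_2$-gain bound from $d$ to $Cx$ that a stabilizing gain meets strictly is compatible with a cost arbitrarily close to $f_{K^*}$.
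\end{remark}

\subsection{Guarantees for Every Initial State}

Theorem~\ref{thm:main} bounds a mean. The stronger requirement
\begin{equation}\label{eq:uniform}
J_k(x)\le x^\top Xx+\varepsilon|x|^2\quad\text{for all }x\in\R^n
\end{equation}
can be met under a convex condition if there are no lossless directions.

\begin{theorem}\label{thm:uniform}
Let Assumption~\ref{ass} hold with $D+D^\top\succ0$, $m\ge2$, $\operatorname{rank}B_d=p$, and $\ran B_u\not\subseteq\ran B_d$. Suppose that some $K_0\in\mathcal P^+$ has a certificate $P$ with $A_*^\top P+PA_*\prec0$. Then, for every $\varepsilon>0$, there is a globally Lipschitz $k\in\mathcal F^+$ with $k(2x)=2k(x)$ that satisfies \eqref{eq:uniform}.
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. With $Z=P^{-1}$, the hypothesis on $P$ adds the LMI $A_*Z+ZA_*^\top\prec0$ to the description of the lifted set in \cite[Theorem~1]{GH}. It does not force $K^*$ to be passivating. For instance, let $A=0$, $B_u=Q=R=I_2$, $B_d=e_1$, $C=-2e_1^\top$, and $D=1$. The hypotheses hold with $P=I_2$ and a large multiple $K_0$ of $I_2$, although $K^*=I_2$ yields the transfer function $(s-1)/(s+1)$.

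In lossless directions, by contrast, \eqref{eq:uniform} requires the LQR loop to be passive already.

\begin{proposition}\label{prop:rigid}
Let Assumption~\ref{ass} hold. If for every $\varepsilon>0$ some $k\in\mathcal F^+$ satisfies \eqref{eq:uniform}, then $V^\top C(sI_n-A_*)^{-1}B_dV$ is positive real.
\end{proposition}

\begin{proof}
Let $B_0=B_dV$ and $C_0=V^\top C$. Every storage function satisfies $B_0^\top\nabla S=C_0x$, so
\[
S(x+B_0w)-S(x)=w^\top C_0x+\tfrac12w^\top C_0B_0w .
\]
Start at the origin and alternate finitely many jumps $B_0w_i$ with intervals of free motion. Since $S\ge0$ does not increase during free motion, the sum of these increments is nonnegative. By \eqref{eq:excess} and \eqref{eq:uniform}, the free motions converge to those of $\dot x=A_*x$ as $\varepsilon\to0$, uniformly on bounded sets of initial states. The sum is thus nonnegative for the LQR loop as well. Take $w_i=w(i\Delta)\Delta$ at the times $i\Delta\le T$ for a continuous function $w$, and let $\Delta\to0$. This gives $\int_0^Tw^\top C_0x\dd t\ge0$ for $\dot x=A_*x+B_0w$, $x(0)=0$, which implies positive realness.
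\end{proof}

\section{Analytical Examples}\label{sec:examples}

Section~\ref{sec:gap} compares Theorem~\ref{thm:main} with linear controllers. Sections~\ref{sec:inputs} and~\ref{sec:states} examine the two inequalities in \eqref{eq:dim}. Throughout, $Q=I_n$ and $R=I_m$.

\subsection{Comparison With Linear Controllers}\label{sec:gap}

For $0<\epsilon\le1$, let $n=m=5$, $p=1$, and
\begin{gather*}
\dot x_1=u_1+d,\qquad \dot x_2=x_1-x_2+\epsilon u_2,\\
\dot x_i=u_i\quad(i=3,4,5),\qquad y=x_1-2x_2 .
\end{gather*}
Since $CB_d=1$, some $P\succ0$ satisfies $PB_d=C^\top$. It certifies the gain with $A-B_uK=-I_5$, so Theorem~\ref{thm:main} applies. The feedback $u_2=0$, $u_i=-x_i$ for $i\ne2$ shows that $f^\star=f_{K^*}\le19/4$.

Now take any passivating linear time-invariant state feedback, either static or dynamic with zero initial controller state. Let $J$ be its cost from $x(0)=e_1$, and suppose that $J$ is finite. The first state alone gives $J\ge1$. The Laplace transform $\hat y$ of this response is the port transfer function. As $y(0)=1$ and $\dot y^2\le13\,\ell(x,u)$, the Cauchy--Schwarz inequality gives
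\[
|s\hat y(s)-1|\le\sqrt{13J/(2s)}=\tfrac12\quad\text{at }s=26J .
\]
Harnack's inequality for the positive real function $\hat y$ yields $\hat y(1)\ge\hat y(s)/s\ge1/(1352J^2)$. On the other hand, the equation for $x_2$ gives $\hat y(1)=-\epsilon\hat u_2(1)\le\epsilon\sqrt J$. Therefore
\[
J\ge(1352\,\epsilon)^{-2/5}.
\]
The ratio of the best linear cost to $f^\star$ is unbounded as $\epsilon\to0$.

\subsection{One Input Fewer}\label{sec:inputs}

Let $n\ge2$, let $F$ be a Hurwitz matrix of size $n-1$, and let $(F,g)$ be controllable. With a scalar state $a$ and $N>0$, consider
\begin{gather*}
\dot b=Fb+g(a+d_1),\qquad\dot a=u,\\
y_1=2a+d_1,\qquad y_2=2Na+d_2 .
\end{gather*}
The plant is controllable, $p=r=2$, and $m=p-r+1$. With $w=a+d_1$,
\[
d^\top y=w^2-(1+N^2)a^2+(d_2+Na)^2 .
\]
If $F^\top P_F+P_FF=-I$, then $u=-a$ is strictly passivating with the storage function $\epsilon b^\top P_Fb+(1+N^2)a^2$ for small $\epsilon>0$. We show that $f^\star>f_{K^*}$ for large $N$.

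Let $k\in\mathcal F^+$, and let $(b(t),a(t))$ be a free response. Start a second solution $(\tilde b,\tilde a)$ at the origin at time $-1$, and drive it by $d_1=w-\tilde a$ and $d_2=-N\tilde a$. On $[-1,0]$, choose $w$ such that $\tilde b(0)=b(0)$, with energy at most $c|b(0)|^2$, where $c$ depends only on $(F,g)$. For $t\ge0$, put $w=a(t)$. By \eqref{eq:diss}, this solution exists for all times, and $(1+N^2)\int\tilde a^2\le\int w^2$.

For $t\ge0$ we have $\tilde b=b$, so $a$ and $\tilde a$ solve the same scalar equation $\dot a=k(b(t),a)$. Their order is therefore preserved. Hence $|\tilde a|$ dominates either the positive part $a_+$ or the negative part $a_-$ of $a$ for all $t\ge0$. In terms of $L_2$ norms,
\begin{equation}\label{eq:order}
(1+N^2)\min\{\|a_+\|^2,\|a_-\|^2\}\le c|b(0)|^2+\|a\|^2 .
\end{equation}

The gain $K^*$ does not depend on $N$. It does not vanish on $\{a=0\}$, since otherwise $X\succ0$ would be block diagonal and the Riccati equation would give $X_{bb}g=0$. Thus $a$ changes sign along some LQR trajectory. For large $N$, the LQR trajectories from a small ball around its initial state violate \eqref{eq:order} by a fixed margin. On this ball, the responses under $k$ and $K^*$ are at least a fixed $L_2$ distance apart. Since $A_*$ is Hurwitz, the integral in \eqref{eq:excess} has a positive lower bound there that is independent of $k$.

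Consequently, $p-r+2$ cannot be replaced by $p-r+1$ in Theorem~\ref{thm:main}, however large $n$ is.

\subsection{As Many Ports as States}\label{sec:states}

Let $A=0$, $B_u=B_d=D=I_n$, and $C=-2I_n$. Then $K^*=X=I_n$, and large multiples of $I_n$ belong to $\mathcal P^+$. For $k\in\mathcal F^+$, the input $d=-k(x)$ holds the state at $x$. Thus \eqref{eq:diss} implies $|v|\ge|x|$ for $v=k(x)+x$. Along free responses, $\frac{\mathrm d}{\mathrm dt}|x|^2=-2|x|^2+2x^\top v\ge-4|v|^2$, and \eqref{eq:excess} gives $f^\star\ge\frac54f_{K^*}$. Some excess of states over ports is therefore needed, even under full actuation.

\section{Discussion and Limitations}

Under the hypotheses of Theorem~\ref{thm:main}, the optimal value of \eqref{eq:problem} is given by one Riccati equation. The port matrices decide whether the problem is feasible but do not affect its value. For such plants, any cost increase over $f_{K^*}$ of the gains computed in \cite{GJH,GH} is avoidable.

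Theorem~\ref{thm:main} is an existence result. The infimum is not attained unless the LQR feedback is itself strictly passivating. As $\varepsilon\to0$, the construction uses many trajectories, steep gradients, and large controls on small sets. It is also tuned to the distribution of the initial state, since it reduces to $K_0$ near the origin. By Proposition~\ref{prop:rigid}, some exceptional initial states are unavoidable for $D=0$ if the LQR loop is not passive. Passivity holds for all states and port inputs, whereas the cost bound concerns the isolated system without process or measurement noise. Linear gains remain relevant when sensitivity or simplicity matters.

We do not know whether $n\ge p+4$ can be weakened to $n\ge p+1$. In particular, the low-order examples of \cite{GH} are not covered by Theorem~\ref{thm:main}. Section~\ref{sec:inputs} shows that the bound on $m$ cannot be lowered in general, but fewer inputs may suffice for special classes of plants.

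\section{Conclusion and Outlook}

For controllable plants that admit a strictly passivating gain and satisfy two inequalities on their dimensions, smooth static feedback combines strict passivity with an LQR cost arbitrarily close to the unconstrained minimum. Linear controllers can miss this value by any factor. Near-optimality from every initial state follows from an LMI condition when the feedthrough is dissipative in all directions, and it requires passivity of the LQR loop in the lossless ones. Open questions include the least cost under a bound on the Lipschitz constant of the feedback, the effect of persistent noise, and the extension to nonlinear plants.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the notation of Section~\ref{sec:radial}. Fix $\eta\in(0,1)$. The constants $c_3$ and $c_4$ below do not depend on $\eta$.

\subsubsection*{Nearly optimal trajectories}
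Let $\mathcal C=\{x\mid|x|\le L,\ |a|\ge L^{-2}\}$. The set $\{|a|<L^{-2}\}$ has probability $O(L^{-4})$, so we can choose $L\ge1$ with
\begin{equation}\label{eq:tail}
\int_{\R^n\setminus\mathcal C}(|x|^2+L^2)\mu\dd x\le\eta .
\end{equation}
For $0<t_1<1/4$ and $T>1$, let $\chi(t)\in[0,1]$ be smooth, equal to one on $[4t_1,T]$, and zero outside $[3t_1,T+1]$. Consider the solutions with $v=\chi(t)(K_0-K^*)x$. Since $A_0$ and $A_*$ are Hurwitz, they satisfy
\begin{equation}\label{eq:decay}
e^{-ct}|x_0|\le|x(t)|\le ce^{-t/c}|x_0|
\end{equation}
with $c$ independent of $t_1$ and $T$. Their cost tends to $x_0^\top Xx_0$ uniformly on $\mathcal C$ as $t_1\to0$ and $T\to\infty$. Fix $t_1$ and $T$ such that, for all $x_0\in\mathcal C$, the cost is at most $x_0^\top Xx_0+\eta$ and $|a|\ge L^{-2}/2$ on $[0,t_1]$.

Start these solutions from a finite $\delta$-net of $\mathcal C$, and let $(x_j,v_j)$ be their perturbations from Lemma~\ref{lem:generic}, with $\lambda$ equal to the constant in \eqref{eq:decay}. For $x_0\in\mathcal C$, choose $j$ with $|x_0-x_j(0)|\le2\delta$. Let $Y(t)=\int_0^te^{-A_0s}B_uB_u^\top e^{-A_0^\top s}\dd s$. The minimum-energy correction of $v_j$ that steers $x_0$ to $x_j(t_1)$ is $O(\delta)$ and gives
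\begin{equation}\label{eq:approach}
x(t)=x_j(t)+e^{A_0t}\bigl(I-Y(t)Y(t_1)^{-1}\bigr)(x_0-x_j(0))
\end{equation}
on $[0,t_1]$. By \eqref{eq:decay} and Lemma~\ref{lem:generic}(i), we can fix $\delta$ so small that the following hold.
\begin{enumerate}
\item[(a)] Along \eqref{eq:approach}, $|v|\le\alpha|x|$ and $|a|\ge L^{-2}/4$.
\item[(b)] Following \eqref{eq:approach} and then $x_j$ on $[t_1,\infty)$ costs at most $x_0^\top Xx_0+2\eta$.
\item[(c)] $|v_j|\le\alpha|x_j|$ outside $[3t_1,T+1]$.
\item[(d)] $c_1\int_0^\infty(|x_j|^2+|v_j|^2)\dd t<M$, where $M=c_3L^2$.
\end{enumerate}

\subsubsection*{The storage function}
By (d), there are smooth nonincreasing functions $M_j\colon\R\to[0,M]$ with $M_j=M$ for $t\le2t_1$, $M_j=0$ for $t\ge T+2$, and
\begin{equation}\label{eq:slope}
\dot M_j<-c_1(|x_j|^2+|v_j|^2)\quad\text{on }[3t_1,T+1].
\end{equation}
Choose $0<\rho<L^{-2}/4$ such that $|x_j(t)_a|>\rho$ for all $j$ and $t\le T+2$, and let $\mathcal B=\{|x|<\rho/2\}$. Choose $T'>T+2$ such that each $x_j(T')$ lies in $\mathcal B$ and has cost at most $\eta$ under the gain $K_0$.

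By Lemma~\ref{lem:generic}(ii), (iii) and $\ker\mathrm D\beta\subseteq\mathcal W$, the curves $\beta\circ x_j$ on $[0,T'+1]$ are disjoint embedded arcs in $\mathcal M$. Let $\Pi$ be the orthogonal projection onto $\mathcal W^\perp$, and put $\nu_j=\Pi\dot x_j/|\Pi\dot x_j|^2$. Then
\begin{equation}\label{eq:nu}
B_d^\top\nu_j=0,\qquad\nu_j^\top\dot x_j=1 .
\end{equation}
As $\nu_j$ annihilates $\ker\mathrm D\beta$, it is the pullback of a covector on $\mathcal M$ that takes the value one on the tangent of the $j$-th arc. Take disjoint tubular neighborhoods of the arcs, for $0<t<T'+1$, whose fibers are tangent to the kernels of these covectors. The time parameter of the foot point is a smooth function $\tau$ with
\[
\tau(\beta(x_j(t)))=t,\qquad\nabla(\tau\circ\beta)(x_j(t))=\nu_j(t).
\]
On the $j$-th neighborhood, let $\Delta=M-M_j\circ\tau\in[0,M]$.

Let $\Gamma=\bigcup_j\beta(x_j([2t_1,T']))$, and on $\mathcal M$ put $q=\min\{\dist(\cdot,\Gamma),1/4\}$. The function $\varphi(q)=1/(q\log(1/q))$ decreases on $(0,1/4]$ and satisfies $\varphi(q/2)\le2\varphi(q)$. Let $\theta\colon\R\to[0,1]$ be smooth and nondecreasing, with $\theta=0$ on $(-\infty,1/2]$ and $\theta=1$ on $[1,\infty)$. For small $w>0$, mollify $\theta(\log\log(1/q)-\log\log(1/w))$ on a sufficiently small scale. This gives a smooth $\chi_w\colon\mathcal M\to[0,1]$ that equals one near $\Gamma$, vanishes for $q\ge w$, and satisfies
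\begin{equation}\label{eq:cutoff}
|\nabla\chi_w|\le c\,\varphi(q)
\end{equation}
with $c$ independent of $w$. Define
\[
\sigma_w=\theta(|a|/\rho)\bigl(M-(\chi_w\Delta)\circ\beta\bigr),\qquad\sigma_0=\theta(|a|/\rho)M .
\]
The second factor of $\sigma_w$ is nonnegative and does not depend on $|a|$ or $z$. Hence Lemma~\ref{lem:radial} applies to $\sigma_w$ and $\sigma_0$. Let $(S_w,k_{\sigma_w})$ be the resulting regular pair and $\Omega_w$ its function \eqref{eq:Omega}. On $\mathcal B$, all these feedback laws equal $-K_0x$, under which $\mathcal B$ is forward invariant.

We claim that
\[
\nabla\sigma_w(x_j(t))=\dot M_j(t)\nu_j(t)\quad\text{for }t\in[t_1,T'].
\]
For $t<2t_1$, $\sigma_w=M$ near $x_j(t)$. For $t\in[2t_1,T+2]$, $\sigma_w=M_j\circ\tau\circ\beta$ near $x_j(t)$. For $t>T+2$, $\sigma_w=0$ near $x_j(t)$. This proves the claim. By \eqref{eq:h4} and \eqref{eq:nu},
\[
h(x_j,\nabla\sigma_w,v_j)=h(x_j,0,v_j)+\dot M_j .
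\]
This is negative on $[3t_1,T+1]$ by \eqref{eq:h2} and \eqref{eq:slope}, and elsewhere by \eqref{eq:h1} and (c). Thus $x_j$ is an admissible arc for $S_w$ on $[t_1,T']$.

\subsubsection*{The pointwise limit}
The closed set $\mathcal R=\{x\mid|a|\ge\rho/2,\ \beta(x)\in\Gamma\}$ lies in a submanifold of codimension $\dim\mathcal M-1\ge2$. Near any compact set disjoint from $\mathcal R$, we have $\sigma_w=\sigma_0$ for all small $w$.

Let $\Phi_t$ be a smooth one-parameter family of local diffeomorphisms of $\R^n$. The pairs $(t,x_0)$ with $\Phi_t(x_0)\in\mathcal R$ lie in a manifold of dimension at most $n-1$. For almost every $x_0$, the curve $\Phi_t(x_0)$ therefore avoids $\mathcal R$. This applies to the closed-loop flow of $k_{\sigma_0}$. It also applies to \eqref{eq:approach} for each $j$ and $t<t_1$, because $Y(t_1)-Y(t)\succ0$. The end point $x_j(t_1)$ is not in $\mathcal R$ by Lemma~\ref{lem:generic}(iii).

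For almost every $x_0\in\mathcal C$ and small $w$, it follows from (a) that $\nabla\sigma_w=0$ along \eqref{eq:approach}, so this arc is admissible by \eqref{eq:h1}. Continuing along $x_j$ up to $T'$ and using (b), we obtain
\begin{equation}\label{eq:good}
\limsup_{w\to0}\Omega_w(x_0)\le x_0^\top Xx_0+3\eta .
\end{equation}
For almost every $x_0\notin\mathcal C$, the trajectory under $k_{\sigma_0}$, stopped at a point of $\mathcal B$, is admissible for small $w$. Lemma~\ref{lem:radial} and $M=c_3L^2$ give
\begin{equation}\label{eq:bad}
\limsup_{w\to0}\Omega_w(x_0)\le J_{k_{\sigma_0}}(x_0)\le c_4(|x_0|^2+L^2).
\end{equation}

\subsubsection*{An integrable majorant}
In this step, constants may depend on all previous choices, but not on $w$ or $x_0$. On $\mathcal B$, the empty arc gives $\Omega_w\le c$. Let $x_0\notin\mathcal B$ satisfy $a\ne0$ and $q_0=q(\beta(x_0))>0$, which excludes a null set. With a large constant $c_5$, put
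\[
\lambda=c_5(1+|x_0|^2)\bigl(q_0^{-1}+\varphi(q_0)^2\bigr).
\]
Apply $v=-E(\lambda a/|a|+(A_0x)_a)$ until $a=0$, and then $v=-E(A_0x)_a$, which keeps $a=0$. Stop as soon as $|x|=\rho/4$.

The first phase lasts at most $|x_0|/\lambda\le1$. During it, $a/|a|$ is constant, $|a|$ decreases, and $|(\dot b,\dot z)|\le c|x|$. Hence $|x|\le c|x_0|$, and $\beta(x)$ moves by at most $c|x_0|^2/\lambda\le q_0/2$. By \eqref{eq:cutoff}, $\nu=\nabla\sigma_w$ satisfies $|\nu|\le c\varphi(q_0)$. From \eqref{eq:h1}, \eqref{eq:h3}, $a^\top\nu_a\ge0$, and Young's inequality,
\[
h(x,\nu,v)\le-\tfrac\alpha2|x|^2+c|\nu|^2-(\lambda-c|x|)|a| .
\]
Since $\nu=0$ for $|a|\le\rho/2$, the right-hand side is at most $-\frac\alpha2|x|^2$ if $c_5$ is large. In the second phase, $\sigma_w=0$ and $h\le-\alpha|x|^2$, so $|x|$ decays exponentially. The arc is thus admissible and has finite duration. Its value in \eqref{eq:Omega} is at most $c(\lambda|x_0|+|x_0|^2)$. Therefore, almost everywhere,
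\begin{equation}\label{eq:major}
\Omega_w(x_0)\le c(1+|x_0|)^3\bigl(q_0^{-1}+\varphi(q_0)^2\bigr).
\end{equation}

The set $\Gamma$ consists of finitely many compact arcs of codimension at least two, so $\{q\le2^{-i}\}$ has volume $O(4^{-i})$ in $\mathcal M$ for $i\ge3$. On $\{2^{-i-1}<q\le2^{-i}\}$, we have $q^{-1}+\varphi(q)^2=O(4^i/i^2)$. This function is thus integrable near $\Gamma$, and it is bounded elsewhere. Polar coordinates for $a$ and the Gaussian decay of $\mu$ show that the right-hand side of \eqref{eq:major} has a finite mean.

\subsubsection*{Statements (i)--(iii)}
Fatou's lemma with the majorant \eqref{eq:major}, together with \eqref{eq:tail}, \eqref{eq:good}, and \eqref{eq:bad}, gives
\[
\limsup_{w\to0}\E\Omega_w\le f_{K^*}+(3+c_4)\eta .
\]
Choose $\eta$ and then $w$ such that $\E\Omega_w\le f_{K^*}+\varepsilon/2$. Lemma~\ref{lem:average} yields a regular pair $(S_w,k)$ with $f(k)\le f_{K^*}+\varepsilon$, which proves (i) and (iii). Statement (ii) holds because $0\le\sigma_w\le M$ and because $\sigma_w=0$ and $k=k_{\sigma_w}$ near the origin. \hfill$\square$

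\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

Use coordinates with $P=I_n$. In this appendix, let $u=-K^*x+v$, $F(x,v)=A_*x+B_uv$, and $h(x,\nu,v)=\Ham(x,x+\nu,u)$. The control $v_L=(K^*-K_0)x$ satisfies $h(x,0,v_L)<0$ for $x\ne0$. Fix $\eta>0$ so small that $x^\top F(x,v)<0$ whenever $|v|\le\eta|x|$ and $x\neq0$.

\subsubsection*{Local data}
Let $\bar x\ne0$. If $B_u^\top\bar x=0$, then $h(\bar x,0,v)$ does not depend on $v$. Hence $h(x,0,0)<0$ near $\bar x$, and we set $\nu=0$ and $v_0=v_1=0$ there.

Otherwise, choose $\bar v$ with $|\bar v|<\eta|\bar x|$ and $\bar F=F(\bar x,\bar v)\notin\ran B_d$. Since $[B_d\ \bar F]$ has full column rank, there is $\nu\perp\bar F$ with $B_d^\top(\bar x+\nu)=C\bar x$. Then $h(\bar x,\nu,\bar v)=\bar x^\top\bar F<0$. As $\bar x$ and $\bar F^\perp$ span $\R^n$ and $\operatorname{rank}B_u\ge2$, a small change of $\nu$ within $\bar F^\perp$ makes $B_u^\top\nu$ and $B_u^\top\bar x$ linearly independent. Put
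\[
v_0(x)=\bar v-\frac{\nu^\top F(x,\bar v)}{|B_u^\top\nu|^2}B_u^\top\nu .
\]
By the linear independence, there is a constant vector $v_1$ such that, near $\bar x$, $|v_0|<\eta|x|$ and
\begin{gather*}
h(x,\nu,v_0)<0,\qquad h(x,0,v_1)<0,\\
\nu^\top F(x,v_0)=0,\qquad\nu^\top F(x,v_1)<0 .
\end{gather*}

In both cases, let $v^\lambda=v_1+\lambda(v_0-v_1)$. The last term of \eqref{eq:H} is convex in $\xi$. For $\lambda\in[0,1]$, it follows that
\begin{align}
h(x,\lambda\nu,v^\lambda)\le{}&(1-\lambda)h(x,0,v_1)+\lambda h(x,\nu,v_0)\notag\\
&+\lambda(1-\lambda)\nu^\top F(x,v_1)<0 .\label{eq:blend}
\end{align}
Also $x^\top F(x,v^\lambda)<0$, since this holds for $\lambda=0$ and $\lambda=1$.

Cover $\{1\le|x|\le2\}$ by the interiors of finitely many compact neighborhoods on which these statements hold. Both $h(x,\lambda\nu,v^\lambda)$ and $x^\top F(x,v^\lambda)$ remain negative there for $\lambda\in[-\eta',1]$ with some $\eta'>0$.

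\subsubsection*{Global construction}
Let $\zeta_0=\log_2|x|$ and $\zeta_i=\zeta_0+\epsilon x_i/|x|$ for $i=1,\dots,n$. For small $\epsilon>0$, all $\zeta_i$ decrease at a rate bounded away from zero under $v_L$ and under the controls $v^\lambda$ on their neighborhoods. The same then holds for their convex combinations. For an integer $N$, define a \emph{cell} as a set on which each $N\zeta_i$ lies strictly between two given consecutive integers. Fix $N$ so large that each of the finitely many cells in $\{1<|x|<2\}$ lies in one of the neighborhoods, and assign it the corresponding data.

For small $\omega>0$, the \emph{core} of a cell is the part where every $N\zeta_i$ has distance at least $\omega$ from $\mathbb Z$. Take smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$ and compact support in the cell, such that $\chi_2=1$ on the core and $\chi_1=1$ on the support of $\chi_2$. Let $g$ be smooth and $1$-periodic, with $-\eta'\le g'\le1$ and with $g'=1$ on some interval. For $\delta>0$, define on the cell
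\begin{gather*}
S=\tfrac12|x|^2+\delta\chi_2\,g(\nu^\top x/\delta),\qquad\lambda=\chi_2\,g'(\nu^\top x/\delta),\\
v=(1-\chi_1)v_L+\chi_1v^\lambda .
\end{gather*}
Between the cells, put $S=\frac12|x|^2$ and $v=v_L$. Extend both functions by $S(2x)=4S(x)$ and $v(2x)=2v(x)$. Then $S$ is $C^1$ and $v$ is globally Lipschitz. On $\{1\le|x|\le2\}$, $\nabla S=x+\lambda\nu+O(\delta)$. By \eqref{eq:blend}, the choice of $\eta'$, and compactness, $k=-K^*x+v$ is strictly passivating with the storage function $S$ if $\delta$ is sufficiently small for the given $\omega$.

\subsubsection*{Cost}
Consider a free response while it is in $\{1\le|x|\le2\}$. Below, $c$ is independent of $\omega$ and $\delta$. Since all $\zeta_i$ decrease at a definite rate, the response spends a time of at most $c\omega$ outside the cores, and it visits each core during at most one interval. In a core with $\nu=0$, we have $v=0$. In any other core,
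\[
\tfrac{\mathrm d}{\mathrm dt}\nu^\top x=(1-\lambda)\nu^\top F(x,v_1)\le-(1-\lambda)/c\le0 .
\]
The phase $\nu^\top x/\delta$ cannot cross an interval on which $g'=1$. Hence $\nu^\top x$ changes by at most $\delta$, and $\int(1-\lambda)\dd t\le c\delta$. Moreover, $|v-v_0|\le c(1-\lambda)$. Scaling and summing over the dyadic annuli gives
\[
\int_0^\infty|v|^2\dd t\le2\eta^2\int_0^\infty|x|^2\dd t+c(\omega+\delta)|x_0|^2,
\]
where both integrals are finite because $|x|$ decays exponentially. Since $A_*$ is Hurwitz, $\int|x|^2\le c_6(|x_0|^2+\int|v|^2)$ with $c_6$ depending only on $A_*$ and $B_u$. Choosing first $\eta$, then $\omega$, and then $\delta$ makes $\int|v|^2/|x_0|^2$ arbitrarily small, uniformly in $x_0\ne0$. Now \eqref{eq:uniform} follows from \eqref{eq:excess}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Willems} J.~C. Willems, ``Dissipative dynamical systems, part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, 1972.
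\bibitem{GJH} A.~Gie{\ss}ler, P.~Jan\'e-Soneira, and S.~Hohmann, ``Towards optimal passive feedback control of LTI systems under LQR performance,'' arXiv:2604.14854, 2026.
\bibitem{GH} A.~Gie{\ss}ler and S.~Hohmann, ``A lifted Hessian--Riemannian gradient flow for LQR synthesis under passivity constraints,'' arXiv:2611.20757, 2026.
\bibitem{BIW} C.~I. Byrnes, A.~Isidori, and J.~C. Willems, ``Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~36, 1991.
\bibitem{Sun} W.~Sun, P.~P. Khargonekar, and D.~Shim, ``Solution to the positive real control problem for linear time-invariant systems,'' \emph{IEEE Trans. Autom. Control}, vol.~39, 1994.
\bibitem{Scruggs} J.~T. Scruggs, ``Optimal $\mathbb H_2$ control with passivity-constrained feedback: Convex approach,'' arXiv:2505.10811, 2025.
\bibitem{Pai} C.-F. Pai, Y.~Watanabe, Y.~Tang, and Y.~Zheng, ``Policy optimization of mixed $\mathcal H_2/\mathcal H_\infty$ control: Benign nonconvexity and global optimality,'' arXiv:2603.04843, 2026.
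\bibitem{Malik} V.~Malik, T.~Kargin, J.~Hajar, and B.~Hassibi, ``Optimal infinite-horizon mixed $H_2/H_\infty$ control,'' arXiv:2409.20020, 2024.
\bibitem{Rotea} M.~A. Rotea and P.~P. Khargonekar, ``$H^2$-optimal control with an $H^\infty$-constraint: The state feedback case,'' \emph{Automatica}, vol.~27, 1991.
\bibitem{ZhouRen} K.~Zhou and Z.~Ren, ``A new controller architecture for high performance, robust, and fault-tolerant control,'' \emph{IEEE Trans. Autom. Control}, vol.~46, 2001.
\bibitem{Hannaford} B.~Hannaford and J.-H. Ryu, ``Time-domain passivity control of haptic interfaces,'' \emph{IEEE Trans. Robot. Autom.}, vol.~18, 2002.
\bibitem{Ancona} F.~Ancona and A.~Bressan, ``Nearly time optimal stabilizing patchy feedbacks,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~24, 2007.
\bibitem{Kunisch} K.~Kunisch and D.~V\'asquez-Varas, ``Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions,'' arXiv:2312.11981, 2023.
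\bibitem{Gyongy} I.~Gy\"ongy, ``Mimicking the one-dimensional marginal distributions of processes having an It\^o differential,'' \emph{Probab. Theory Related Fields}, vol.~71, 1986.
\bibitem{Rantzer} A.~Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Systems Control Lett.}, vol.~42, 2001.
\bibitem{Lasserre} J.~B. Lasserre, D.~Henrion, C.~Prieur, and E.~Tr\'elat, ``Nonlinear optimal control via occupation measures and LMI-relaxations,'' \emph{SIAM J. Control Optim.}, vol.~47, 2008.
\bibitem{Sontag} E.~D. Sontag, ``A `universal' construction of Artstein's theorem on nonlinear stabilization,'' \emph{Systems Control Lett.}, vol.~13, 1989.
\bibitem{Gromov} M.~Gromov, \emph{Partial Differential Relations}. Springer, 1986.
\bibitem{Utkin} V.~Utkin and J.~Shi, ``Integral sliding mode in systems operating under uncertainty conditions,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1996.
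\bibitem{Heymann} M.~Heymann, ``Comments `On pole assignment in multi-input controllable linear systems','' \emph{IEEE Trans. Autom. Control}, vol.~13, 1968.
\end{thebibliography}

\end{document}
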